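\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\sX}{\mathcal{X}}
\newcommand{\sY}{\mathcal{Y}}
\newcommand{\sP}{\mathcal{P}}
\newcommand{\fcal}{\mathcal{F}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\rbb}{\mathbb{R}}
\newcommand{\bmf}{\mathbf{f}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\tX}{\widetilde{X}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\heps}{\widehat{\varepsilon}}

\title{A Short Proof of the Generalization Error Bound\\ for Multi-class Domain Generalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
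\maketitle

\begin{abstract}
In domain generalization, a classifier is trained on $N$ labeled tasks and then applied to a new, unlabeled one. Deshmukh et al.\ (2019) bounded the generalization error of a kernel method for this problem, with only a logarithmic dependence on the number of classes $c$. Their proof imports a Rademacher complexity estimate that rests on covering numbers, fat-shattering dimensions and the entropy integral. We give a short, self-contained proof that uses none of these. It smooths the loss with Gaussian noise and repeatedly halves the variance, and Jensen's inequality bounds the cost of each halving. The original theorem is recovered with all of its constants, and its factor $\log^{3/2}(cN)$ is improved to order $\sqrt{\log c}\,\log N$.
\end{abstract}

\section{Introduction}

A classifier must often be used on a population from which no labeled example was collected. In \emph{domain generalization} (DG), the learner compensates by drawing on labeled samples from other, related populations, called tasks or domains. The tasks might be different patients, writers or satellite launches. When there are many possible labels, a useful guarantee has to grow slowly with their number.

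\citet{deshmukh2019} proved such a guarantee for a kernel-based method. The purpose of this paper is to prove their theorem from first principles. Everything specific to the multi-class difficulty is handled by two lemmas of a few lines each, together with the usual bound on the maximum of $c$ Gaussian variables.

\subsection{Formal Problem Statement}

Features take values in $\sX$ and labels in $\sY=\{1,\ldots,c\}$. A task is a distribution $P_{XY}$ on $\sX\times\sY$. Its feature marginal $P_X$ belongs to the set $\sP_\sX$ of distributions on $\sX$. Tasks $P^1_{XY},\ldots,P^N_{XY}$ are drawn independently from a law $\mu$. Task $i$ then produces a sample $S_i=((X_{ij},Y_{ij}))_{1\le j\le n}$ of $n$ independent draws. As in the original theorem, all samples have the same size. We write $\hP^i_X$ for the empirical distribution of $X_{i1},\ldots,X_{in}$, and $\tX_{ij}=(\hP^i_X,X_{ij})$.

A decision function $\bmf=(f_1,\ldots,f_c):\sP_\sX\times\sX\to\rbb^c$ assigns a score to each class. Given a loss $\ell:\rbb^c\times\sY\to\rbb_+$, its error on one sample and its training error are
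\[
\mathcal{L}(\bmf,S_i)=\frac1n\sum_{j=1}^n\ell(\bmf(\tX_{ij}),Y_{ij}),
\qquad
\heps(\bmf)=\frac1N\sum_{i=1}^N\mathcal{L}(\bmf,S_i).
\]
Its risk is
\[
\varepsilon(\bmf)=\bE_{P_{XY}\sim\mu}\,\bE_{(X,Y)\sim P_{XY}}\,\ell(\bmf(P_X,X),Y).
\]
We seek a uniform bound on $|\heps(\bmf)-\varepsilon(\bmf)|$.

\medskip\noindent
\textbf{Remarks:} (1) The $Nn$ pairs $(\tX_{ij},Y_{ij})$ are dependent, but the $N$ samples $S_i$ are iid. (2) The training error uses empirical marginals while the risk uses true ones, so $\heps(\bmf)$ is in general a biased estimate of $\varepsilon(\bmf)$.

\subsection{Related Problems}

Our argument borrows from PAC-Bayesian analysis, which bounds the risk of randomized predictors through the change of measure inequality of \citet{donsker1975}. Gaussian perturbations were used in this way to obtain margin bounds by \citet{langford2002} and, for multi-class networks, by \citet{neyshabur2018}. \citet{zhivotovskiy2021}, following Catoni, uses them in place of nets. Our Lemma~\ref{lem:one} is the Gaussian case of a known Rademacher bound for relative entropy balls \citep{kakade2008}, and we include its proof.

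Applying the change of measure at many scales is also an existing idea \citep{audibert2007,asadi2018,clerico2022}. The closest method is that of \citet{miyaguchi2019}, who derandomizes a predictor by shrinking its noise along a continuous flow and integrating a bound on the derivative of the deviation. Our Lemma~\ref{lem:all} is an elementary discrete relative of that argument, built on the dyadic heat semigroup decomposition familiar from harmonic analysis. \citet{lemire2026} study the difference between a smooth loss and its Gaussian average at a single scale. Their bound for linear predictors grows polynomially with $c$.

\subsection{Prior Work on Domain Generalization}

The sampling model and the kernel method are due to \citet{blanchard2011}, who analyzed binary labels. \citet{deshmukh2019} treated $c$ classes. Their proof splits the error into three terms. One is handled by a concentration inequality in Hilbert space and a union bound over tasks, and each of the other two by its own Rademacher analysis. For scalar predictors, \citet{blanchard2021} treat each whole sample as one observation, and separate the risk at a finite sample size from its idealized limit. We adopt their arrangement, which needs only one symmetrization.

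\subsection{Analysis of Multi-class Classification}

Under a Euclidean norm constraint, vector contraction inequalities give bounds that grow like $\sqrt c$ \citep{lei2015,maurer2016}. \citet{lei2019} reached a logarithmic dependence for losses that are Lipschitz in the infinity norm, and this is the result that \citet{deshmukh2019} import. Its proof passes from Rademacher complexity to covering numbers by the entropy integral. It continues with the covering numbers of an auxiliary scalar class on an enlarged sample, then the fat-shattering dimension of that class, and finally its worst-case Rademacher complexity. The contraction inequality of \citet{foster2019} is proved along the same route, which goes back to \citet{srebro2010}.

One can shorten this route by estimating the covering numbers with the dual Sudakov inequality, whose standard proof also shifts a Gaussian measure \citep[Section~3.3]{ledoux1991}. That still calls for a packing argument, a sequence of nets, and a chaining bound over those nets. We apply the Gaussian shift to the Rademacher average itself, so no net is ever constructed.

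\subsection{Summary of Contributions and Outline}

This paper provides: (1) a direct proof of a multi-class Rademacher bound with logarithmic dependence on $c$; (2) a complete proof of the theorem of \citet{deshmukh2019}, for every $p\ge1$ and under the same assumptions, whose only cited ingredient is McDiarmid's inequality; (3) as a by-product, smaller logarithmic factors in that theorem.

Section~\ref{sec:alg} recalls the kernel method. Section~\ref{sec:analysis} states and proves the bound. Appendix~\ref{app:facts} reproves the two textbook facts that we use.

\section{Kernel-Based Learning Algorithm}\label{sec:alg}

For a positive definite kernel $k$, we write $H_k$ for its reproducing kernel Hilbert space, $\|\cdot\|_k$ for the norm, and $\phi_k(x)=k(x,\cdot)$ for the feature map. The method uses kernels $k_x,k'_x$ on $\sX$ and a kernel $\kappa$ on $H_{k'_x}$. A marginal $P$ is represented by its mean embedding $\Phi(P)=\int\phi_{k'_x}(x)\,dP(x)$, and $\sP_\sX\times\sX$ carries the kernel
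\begin{equation}\label{eq:kernel}
\bar k\big((P,x),(P',x')\big)=\kappa\big(\Phi(P),\Phi(P')\big)\,k_x(x,x').
\end{equation}
The learner minimizes $\heps(\bmf)$ plus a norm penalty over $H_{\bar k}^c$. The analysis therefore concerns the balls
\[
\fcal_{p,R}=\big\{\bmf\in H_{\bar k}^c:\|\bmf\|_{2,p}\le R\big\},
\qquad
\|\bmf\|_{2,p}=\Big(\sum_{m=1}^c\|f_m\|_{\bar k}^p\Big)^{1/p},
\]
where $p\ge1$ and $R>0$.

\section{Generalization Error Analysis}\label{sec:analysis}

The assumptions are those of \citet{deshmukh2019}. Like them, we take for granted that the feature maps and suprema involved are measurable.

\begin{enumerate}[align=left,leftmargin=*,label=\textbf{A \Roman*}]
\item\label{A:loss} For all $\mathbf a,\mathbf b\in\rbb^c$ and $y\in\sY$, we have $|\ell(\mathbf a,y)-\ell(\mathbf b,y)|\le L_\ell\|\mathbf a-\mathbf b\|_\infty$. Moreover $B_Y:=\sup_y\ell(0,y)<\infty$.
\item\label{A:bound} The kernels satisfy $|k_x|\le B_k^2$, $|k'_x|\le B_{k'}^2$ and $|\kappa|\le B_\kappa^2$.
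\item\label{A:holder} For some $\alpha\in(0,1]$, we have $\|\phi_\kappa(u)-\phi_\kappa(v)\|_\kappa\le L_\kappa\|u-v\|_{k'_x}^\alpha$ whenever $u,v\in H_{k'_x}$ have norm at most $B_{k'}$.
\end{enumerate}

We use the abbreviations
\[
\rho=R\,c^{\frac12-\frac1{\max\{2,p\}}},\qquad B_\ell=B_Y+L_\ell RB_kB_\kappa .
\]
Every $\bmf\in\fcal_{p,R}$ satisfies
\begin{equation}\label{eq:basic}
\|\bmf\|_{2,2}\le\rho,\qquad \max_m\|f_m\|_{\bar k}\le R,\qquad 0\le\ell(\bmf(P,x),y)\le B_\ell .
\end{equation}
The first two bounds are comparisons of norms on $\rbb^c$. The third follows from \ref{A:loss}, because the reproducing property gives $|f_m(P,x)|\le RB_kB_\kappa$.

\subsection{Main Results}

\begin{theorem}[Estimation error control]\label{thm:main}
Assume \ref{A:loss}--\ref{A:holder}, and let $p\ge1$, $R>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$,
\begin{multline}\label{eq:main}
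\sup_{\bmf\in\fcal_{p,R}}|\heps(\bmf)-\varepsilon(\bmf)|
\le L_\ell RB_kL_\kappa\Big(\frac{B_{k'}}{\sqrt n}\Big)^{\alpha}\\
+2L_\ell\,\rho\,B_kB_\kappa\frac{\sqrt{2\log(2c)}\,\log_2(4N)}{\sqrt N}
+\frac{B_\ell}{\sqrt N}\Big(1+\sqrt{\tfrac12\log(2/\delta)}\Big).
\end{multline}
\end{theorem}

The original statement follows by comparing the terms one at a time.

\begin{cor}[Theorem 1 of \citealp{deshmukh2019}]\label{cor:orig}
Under the same assumptions, with probability at least $1-\delta$,
\begin{multline*}
\sup_{\bmf\in\fcal_{p,R}}|\heps(\bmf)-\varepsilon(\bmf)|
\le L_\ell RB_k\bigg(L_\kappa(4B_{k'})^\alpha\Big(\frac{\log(2N/\delta)}{n}\Big)^{\frac\alpha2}\\
+54B_\kappa\,c^{\frac12-\frac1{\max\{2,p\}}}\,\frac{1+\log^{\frac32}(\sqrt2\,cN)}{\sqrt N}
+\Big(B_\kappa+\frac{B_Y}{L_\ell RB_k}\Big)\sqrt{\frac{2\log(8/\delta)}{N}}\bigg).
\end{multline*}
\end{cor}

\begin{proof}
For the first term, use $16\log(2N/\delta)\ge1$. For the second, put $u=\log(\sqrt2\,cN)$. Then $\log(2c)\le2u$ and $\log(4N)\le4u$, so
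\[
2\sqrt{2\log(2c)}\,\log_2(4N)\le\frac{16}{\log2}\,u^{3/2}\le24\,u^{3/2}.
\]
For the third, $\log8>2$ shows that $1$ and $\sqrt{\frac12\log(2/\delta)}$ are each at most $\sqrt{\frac12\log(8/\delta)}$. Their sum is therefore at most $\sqrt{2\log(8/\delta)}$.
\end{proof}

\begin{remark}
The Crammer--Singer loss $\max_{m\ne y}(1+a_m-a_y)_+$ and the logistic loss $\log\sum_m e^{a_m-a_y}$ satisfy \ref{A:loss} with $L_\ell=2$, and with $B_Y=1$ and $B_Y=\log c$ respectively. For these losses and $p\le2$, the bound is logarithmic in $c$.
\end{remark}

\begin{remark}
A standard shattering example shows that, for general losses, the exponent $\frac12$ of $\log(2c)$ in \eqref{eq:main} cannot be lowered. Let $\sX$ be a single point, let all kernels equal $1$, and take $R=1$, $p\le2$ and $c=4^N$. Index the coordinates of $\rbb^c$ by the subsets $A$ of $\{1,\ldots,2N\}$, and set $\ell(\mathbf a,y)=\max_{A\ni y}|a_A|$, an empty maximum being $0$. Let each task be concentrated on one uniformly random label in $\{1,\ldots,2N\}$. If $A$ consists of those labels in this set that do not occur in training, then the $A$th unit vector has training error $0$ and risk at least $\frac12$. Yet $\log c$ is only $N\log4$.
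\end{remark}

\subsection{Proof of Theorem \ref{thm:main}}

We split the error into the bias of $\heps$ and its fluctuation about its mean. The bias is a variance computation. The fluctuation is controlled by a Rademacher average, which we bound by smoothing. Throughout, $\sigma_1,\ldots,\sigma_N$ are independent uniform signs, independent of everything else. We begin with two textbook facts.

\begin{fact}[Symmetrization; see \citealp{mohri2018}, Theorem 3.3]\label{fact:sym}
Let $Z_1,\ldots,Z_N$ be iid and let $\mathcal G$ be a class of functions with values in $[0,B]$. With probability at least $1-\delta$,
\[
\sup_{g\in\mathcal G}\Big|\frac1N\sum_{i=1}^Ng(Z_i)-\bE g(Z_1)\Big|
\le2\,\bE\sup_{g\in\mathcal G}\frac1N\sum_{i=1}^N\sigma_ig(Z_i)+B\sqrt{\frac{\log(2/\delta)}{2N}}.
\]
\end{fact}

\begin{fact}[Gaussian maxima]\label{fact:max}
If $\xi_1,\ldots,\xi_c$ are centered Gaussian variables with variance at most $s^2$, then $\bE\max_m|\xi_m|\le s\sqrt{2\log(2c)}$.
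\end{fact}

\begin{defn}[Rademacher average and Gaussian smoothing]
Let $W$ be a finite-dimensional Euclidean space and $G$ a standard Gaussian vector in $W$. For a bounded measurable map $h=(h_1,\ldots,h_N):W\to\rbb^N$ and $t>0$, define
\[
\Rad(h)=\bE_\sigma\sup_{\|w\|\le\rho}\frac1N\sum_{i=1}^N\sigma_ih_i(w),
\qquad
T_th(w)=\bE_G\,h(w+\sqrt t\,G).
\]
\end{defn}

The functional $\Rad$ is subadditive, and adding constants to the $h_i$ does not change it. Since the variances of independent Gaussians add, $T_tT_t=T_{2t}$.

The first lemma says that arbitrary bounded functions, once smoothed, have a small Rademacher average in any dimension.

\begin{lemma}[One scale]\label{lem:one}
If $a>0$ and $|h_i|\le a$ on $W$ for all $i$, then $\Rad(T_th)\le a\rho/\sqrt{tN}$.
\end{lemma}

\begin{proof}
Let $D=\frac1N\sum_i\sigma_ih_i$, and let $q_w$ be the density of $w+\sqrt t\,G$. Then
\[
\int q_w\log\frac{q_w}{q_0}=\frac{\bE\big[\|w+\sqrt t\,G\|^2-\|\sqrt t\,G\|^2\big]}{2t}=\frac{\|w\|^2}{2t}.
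\]
For $\lambda>0$, Jensen's inequality gives
\[
\lambda\,T_tD(w)-\frac{\|w\|^2}{2t}=\int q_w\log\frac{e^{\lambda D}q_0}{q_w}\le\log\int e^{\lambda D}q_0 .
\]
The right side does not depend on $w$. At every point of $W$ we have $\bE_\sigma e^{\lambda D}=\prod_i\cosh(\lambda h_i/N)\le e^{\lambda^2a^2/(2N)}$. Take the supremum over $\|w\|\le\rho$, average over the signs, and use Jensen's inequality again:
\[
\lambda\,\Rad(T_th)\le\frac{\rho^2}{2t}+\log\int\bE_\sigma\big[e^{\lambda D}\big]\,q_0\le\frac{\rho^2}{2t}+\frac{\lambda^2a^2}{2N}.
\]
Now choose $\lambda=\rho\sqrt N/(a\sqrt t)$.
\end{proof}

When $a$ is proportional to $\sqrt t$, this bound does not depend on $t$. The smoothing can therefore be removed at a fixed price for each halving of the variance.

\begin{lemma}[All scales]\label{lem:all}
Let $B,b>0$. Suppose that $0\le h_i\le B$ and $|h_i-T_th_i|\le b\sqrt t$ on $W$, for all $i$ and all $t>0$. Then
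\[
\Rad(h)\le\frac{B/2+b\rho\log_2(4N)}{\sqrt N}.
\]
\end{lemma}

\begin{proof}
Let $t_j=2^{-j}\rho^2$ and $J=\lceil\log_2N\rceil$. Since $T_{t_j}(h-T_{t_j}h)=T_{t_j}h-T_{t_{j-1}}h$, we have
\[
h=T_{t_0}h+\sum_{j=1}^JT_{t_j}\big(h-T_{t_j}h\big)+\big(h-T_{t_J}h\big).
\]
We bound $\Rad$ of each piece. Lemma~\ref{lem:one}, applied to the functions $h_i-B/2$, bounds the first by $B/(2\sqrt N)$. Applied to $h-T_{t_j}h$ with $a=b\sqrt{t_j}$, it bounds each of the $J$ summands by $b\rho/\sqrt N$. The coordinates of the last piece are at most $b\sqrt{t_J}\le b\rho/\sqrt N$ in absolute value, so it obeys the same bound. Finally, $J+1\le\log_2(4N)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By the triangle inequality,
\[
\sup_{\bmf\in\fcal_{p,R}}|\heps(\bmf)-\varepsilon(\bmf)|
\le\sup_{\bmf\in\fcal_{p,R}}|\bE\heps(\bmf)-\varepsilon(\bmf)|+\sup_{\bmf\in\fcal_{p,R}}|\heps(\bmf)-\bE\heps(\bmf)|=:(I)+(II).
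\]

\medskip\noindent\textbf{Control of Term (I).}
Let $\bmf\in\fcal_{p,R}$, $P,P'\in\sP_\sX$ and $x\in\sX$. Mean embeddings have norm at most $B_{k'}$, so the reproducing property, \eqref{eq:kernel} and \ref{A:holder} give
\begin{align*}
\|\bmf(P,x)-\bmf(P',x)\|_\infty
&\le R\,\|\phi_{\bar k}(P,x)-\phi_{\bar k}(P',x)\|_{\bar k}\\
&=R\sqrt{k_x(x,x)}\,\|\phi_\kappa(\Phi(P))-\phi_\kappa(\Phi(P'))\|_\kappa\\
&\le RB_kL_\kappa\|\Phi(P)-\Phi(P')\|_{k'_x}^\alpha .
\end{align*}
Given $P^1_{XY}$, the vector $\Phi(\hP^1_X)$ is an average of $n$ independent vectors with mean $\Phi(P^1_X)$ and norm at most $B_{k'}$. Hence $\bE\|\Phi(\hP^1_X)-\Phi(P^1_X)\|_{k'_x}^2\le B_{k'}^2/n$. Moreover,
\[
\bE\heps(\bmf)-\varepsilon(\bmf)=\bE\big[\ell(\bmf(\hP^1_X,X_{11}),Y_{11})-\ell(\bmf(P^1_X,X_{11}),Y_{11})\big].
\]
By \ref{A:loss} and the concavity of $s\mapsto s^{\alpha/2}$, we conclude that
\begin{equation}\label{eq:I}
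(I)\le L_\ell RB_kL_\kappa\,(B_{k'}/\sqrt n)^\alpha .
\end{equation}

\medskip\noindent\textbf{Control of Term (II).}
The samples $S_i$ are iid, and $0\le\mathcal L(\bmf,S_i)\le B_\ell$ by \eqref{eq:basic}. By Fact~\ref{fact:sym}, with probability at least $1-\delta$,
\begin{equation}\label{eq:II}
(II)\le2\,\bE\sup_{\bmf\in\fcal_{p,R}}\frac1N\sum_{i=1}^N\sigma_i\mathcal L(\bmf,S_i)+B_\ell\sqrt{\frac{\log(2/\delta)}{2N}}.
\end{equation}
To bound the expectation, fix the samples. Let $V\subset H_{\bar k}$ be the span of the $Nn$ vectors $\phi_{\bar k}(\tX_{ij})$, and let $W=V^c$ with the Euclidean norm $\|\cdot\|_{2,2}$. (If $V=\{0\}$, the average over the signs is zero.) For $w\in W$, put
\[
h_i(w)=\min\{\mathcal L(w,S_i),\,B_\ell\}.
\]
Projecting the components of $\bmf\in\fcal_{p,R}$ orthogonally onto $V$ preserves their values at the points $\tX_{ij}$ and does not increase their norms. By \eqref{eq:basic}, the projection $w$ satisfies $\|w\|_{2,2}\le\rho$ and $h_i(w)=\mathcal L(\bmf,S_i)$ for all $i$. It therefore suffices to bound $\Rad(h)$.

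Let $G=(G_1,\ldots,G_c)$ be a standard Gaussian vector in $W$. Each score $G_m(\tX_{ij})=\langle G_m,\phi_{\bar k}(\tX_{ij})\rangle$ is a centered Gaussian variable with variance $\bar k(\tX_{ij},\tX_{ij})\le B_k^2B_\kappa^2$. Truncation at $B_\ell$ is $1$-Lipschitz, so \ref{A:loss} and Fact~\ref{fact:max} give, for every $w\in W$ and $t>0$,
\[
|h_i(w)-T_th_i(w)|\le\frac{L_\ell\sqrt t}{n}\sum_{j=1}^n\bE_G\|G(\tX_{ij})\|_\infty\le b\sqrt t,
\qquad b:=L_\ell B_kB_\kappa\sqrt{2\log(2c)}.
\]
Lemma~\ref{lem:all} now shows that, whatever the samples are,
\begin{equation}\label{eq:rad}
\bE_\sigma\sup_{\bmf\in\fcal_{p,R}}\frac1N\sum_{i=1}^N\sigma_i\mathcal L(\bmf,S_i)\le\Rad(h)\le\frac{B_\ell/2+b\rho\log_2(4N)}{\sqrt N}.
\end{equation}

\medskip\noindent\textbf{Combination of bounds.}
Substituting \eqref{eq:rad} into \eqref{eq:II} and adding \eqref{eq:I} gives \eqref{eq:main}.
\end{proof}

\section{Conclusion and Future Work}

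We have proved the multi-class DG bound of \citet{deshmukh2019} with one symmetrization, one change of measure and one telescoping sum. The proof also explains why many classes cost so little: Gaussian noise on the predictor moves the vector of $c$ scores by only order $\sqrt{\log c}$ in the infinity norm. The factor $\log_2(4N)$ counts the scales in Lemma~\ref{lem:all}. We do not know whether it can be removed while keeping the dependence $\sqrt{\log c}$.

\appendix

\section{Proofs of Facts \ref{fact:sym} and \ref{fact:max}}\label{app:facts}

\subsection{Symmetrization}

The inequality of \citet{mcdiarmid1989} concerns a function of $N$ independent variables that changes by at most $\beta$ when any one of them is changed. It states that the function exceeds its mean by more than $s>0$ with probability at most $\exp(-2s^2/(N\beta^2))$. It applies with $\beta=B/N$ to each of
\[
\Delta_\pm=\sup_{g\in\mathcal G}\ \pm\Big(\frac1N\sum_ig(Z_i)-\bE g(Z_1)\Big).
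\]
Thus, with probability at least $1-\delta$, neither exceeds its mean by more than $B\sqrt{\log(2/\delta)/(2N)}$. Let $(Z'_i)$ be an independent copy of $(Z_i)$. By Jensen's inequality, and because $Z_i$ and $Z'_i$ may be exchanged,
\[
\bE\Delta_\pm\le\bE\sup_{g\in\mathcal G}\frac1N\sum_i\sigma_i\big(g(Z_i)-g(Z'_i)\big)\le2\,\bE\sup_{g\in\mathcal G}\frac1N\sum_i\sigma_ig(Z_i).
\]

\subsection{Gaussian maxima}

We may assume $s>0$. For $\lambda>0$, Jensen's inequality gives
\[
\exp\big(\lambda\,\bE\max_m|\xi_m|\big)\le\sum_{m=1}^c\bE\big[e^{\lambda\xi_m}+e^{-\lambda\xi_m}\big]\le2c\,e^{\lambda^2s^2/2}.
\]
Take logarithms and choose $\lambda=\sqrt{2\log(2c)}/s$.

\end{document}
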